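# Sharp Sketch Sizes for Compressive Clustering and Compressive Mixture Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for compressive clustering rest on a restricted isometry property (RIP) of random Fourier sketches on separated mixtures of $k$ Diracs in dimension $d$. This property was known for sketch sizes of order $k^2d$, up to logarithms. We prove it for sizes of order $kd\log k\,\log(R/s)$, where $R$ bounds the centroids and $s$ is the scale of the kernel, with or without reweighting of the features. A lower bound shows that this order is exact at fixed distortion for plain Fourier features, including both logarithms, once $k$ and $R/s$ are not too small. For Gaussian mixtures with known covariance we also obtain a size nearly linear in $kd$, and we lower the separation at which it is reached from about $d^{1/2}$ to about $d^{1/4}$.

## 1 Introduction

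Compressive learning replaces a training collection by a *sketch*, the empirical average of a random feature function with $m$ coordinates, and fits a model to that single vector. Gribonval, Blanchard, Keriven and Traonmilin [8] bounded the excess risk of this procedure for clustering and for Gaussian mixtures. Their key step is a RIP on separated $k$-mixtures, proved when $m$ exceeds $k^2d$ times logarithmic factors. Experiments [10] point to the order $kd$ instead, and closing this gap is posed as a problem in [8, Section 3.4].

Belhadji and Gribonval [2] removed a reweighting of the features that [8] needs, again with $m$ of order $k^2d$. They also showed that neither proof strategy can give a better dependence on $k$, and left the question open. Sample sizes nearly linear in $k$ are known for recovering one fixed sparse measure [14, 16], and the case $k=1$ is related to [7]. These results give no isometry over the whole mixture model.

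For **compressive clustering**, we show that at fixed distortion and confidence the RIP holds as soon as
$$m\ \ge\ C\,kd\cdot\log(ek)\cdot\log(R/s),$$
under the same separation assumption as in [8]. This covers the weighted features of [8] and the plain features of [2]. To our knowledge it is the first such guarantee that is subquadratic in $k$. We prove a matching lower bound for plain features in every dimension, and for weighted features when $d\gtrsim\log k$.

For **compressive Gaussian mixture estimation**, we obtain the same gain in $k$. We also reduce the factor of the sketch size that is exponential in $d$. A size nearly linear in $kd$ then suffices for means separated by about $d^{1/4}$, where the bound of [8] is exponential in about $\sqrt d$.

The proof draws on the theory of subsampled Fourier matrices [15, 3, 9, 4], in particular on the decomposition by amplitude levels of Bourgain [3] and Haviv and Regev [9]. Its closest antecedent is the *entropic descent* of Burstein, Iosevich and Krause [5], from which we take the idea of charging the corrections at all levels to a single relative entropy. These works treat finite, uniformly bounded systems. Here the dictionary is continuous and unbounded, since two nearby Diracs produce the function $\langle u,\omega\rangle e^{\mathrm i\langle\omega,\theta\rangle}$. Truncating it and applying a result for bounded systems would cost a second factor $\log k$. Our main technical contribution is a sampling theorem that avoids this loss by adapting the descent to a local scale.

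Section 2 fixes the framework. Sections 3 and 4 state the results for the two tasks. Section 5 establishes the general sampling theorem, and Section 6 specializes it to Fourier sketches. The more technical proofs, and the derivation of the results of Sections 3 and 4, are in the appendices.

## 2 Reminders on compressive statistical learning

Given a loss $\ell(x,h)$, the risk of a hypothesis $h$ under a distribution $\pi$ on $\mathbb R^d$ is $\mathcal R(\pi,h)=\mathbb E_{X\sim\pi}\ell(X,h)$. A feature function $\Phi:\mathbb R^d\to\mathbb C^m$ defines the sketching operator $\mathcal A(\pi)=\int\Phi\,d\pi$. The learner sees only $\mathbf y=\mathcal A(\hat\pi_n)$, where $\hat\pi_n$ is the empirical distribution of the data.

When $\Phi$ is random, $\|\tau-\tau'\|_\kappa^2:=\mathbb E\|\mathcal A(\tau)-\mathcal A(\tau')\|_2^2$ is the squared maximum mean discrepancy of the associated kernel $\kappa$. The operator has the RIP with constant $\delta$ on a model set $\mathfrak S$ if
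$$(1-\delta)\|\tau-\tau'\|_\kappa^2\le\|\mathcal A(\tau)-\mathcal A(\tau')\|_2^2\le(1+\delta)\|\tau-\tau'\|_\kappa^2\qquad\forall\,\tau,\tau'\in\mathfrak S.\tag{1}$$

Throughout, $|\cdot|$ is the Euclidean norm, $\gamma=\mathcal N(0,I_d)$, and
$$\varepsilon_k:=4\sqrt{\log(ek)}.$$
We write $Pf$ for $\int f\,dP$. The letters $c,C,k_0$ denote positive universal constants.

## 3 Compressive clustering

A hypothesis is a tuple $h=(c_1,\dots,c_k)$ of centroids. The loss is $\ell(x,h)=\min_l|x-c_l|^p$, with $p=2$ for $k$-means and $p=1$ for $k$-medians.

### 3.1 Main guarantees

**Model set.** Let $\mathcal H_{k,2\varepsilon,R}$ consist of the tuples whose centroids have norm at most $R$ and whose distinct centroids are at least $2\varepsilon$ apart. For a class $\mathcal H$, let $\mathfrak S(\mathcal H)$ be the set of probability distributions supported on the centroids of some $h\in\mathcal H$.

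**Sketching function.** Fix a scale $s>0$. Draw $\omega_1,\dots,\omega_m$ independently from the law $d\Lambda=\rho^{-1}d\gamma$, and set
$$\Phi(x)=\frac1{\sqrt m}\Big[\sqrt{\rho(\omega_j)}\;e^{\mathrm i\langle\omega_j,x\rangle/s}\Big]_{j=1}^m.$$
We consider two choices of $\rho$:

- *plain features*, with $\rho\equiv1$;
- *weighted features*, with $\rho(\omega)=(4+2/d)\,(1+|\omega|^2/d)^{-2}$.

Both give $\kappa(x,x')=e^{-|x-x'|^2/2s^2}$. The second is the feature function of [8] multiplied by $\sqrt{4+2/d}$, a normalization that does not affect (1).

**Learning from the sketch.** One minimizes the proxy $\mathrm R(\mathbf y,h)=\min_{\alpha}\|\mathbf y-\sum_l\alpha_l\Phi(c_l)\|_2$, where $\alpha$ ranges over the simplex.

**Theorem 3.1.** *Consider plain or weighted features. Let $k\ge1$, $\varepsilon=s\varepsilon_k$, $R\ge\varepsilon$ and $\delta,\zeta\in(0,1)$.*

1. *If*
$$m\ \ge\ C\delta^{-2}\,k\,\Big[d\,\log\frac{ek}{\delta}\,\log\frac R{s\delta}+\log\frac1\zeta\Big],\tag{2}$$
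*then (1) holds on $\mathfrak S(\mathcal H_{k,2\varepsilon,R})$ with probability at least $1-\zeta$.*

2. *Suppose that (1) holds on this set. Let $\pi$ have a finite $p$-th moment, let $h^\star$ minimize $\mathcal R(\pi,\cdot)$ without constraint, and let $\pi^\star$ be the image of $\pi$ under the map to the nearest centroid of $h^\star$. Let $\mathcal H\subseteq\mathcal H_{k,2\varepsilon,R}$ and $\nu,\nu'\ge0$, and let $\hat h\in\mathcal H$ satisfy $\mathrm R(\mathbf y,\hat h)\le(1+\nu)\inf_{h\in\mathcal H}\mathrm R(\mathbf y,h)+\nu'$. Then*
$$\mathcal R(\pi,\hat h)-\mathcal R(\pi,h^\star)\le(2+\nu)C_{\mathcal A}\big(\|\mathcal A(\pi)-\mathbf y\|_2+\|\mathcal A(\pi)-\mathcal A(\pi^\star)\|_2\big)+d(\pi^\star,\mathcal H)+C_{\mathcal A}\nu',$$
*where $C_{\mathcal A}=4\sqrt{k/(1-\delta)}\,(2R)^p$ and*
$$d(\pi^\star,\mathcal H)=\inf_{\tau\in\mathfrak S(\mathcal H)}\Big\{\sup_{h\in\mathcal H}\big(\mathcal R(\pi^\star,h)-\mathcal R(\tau,h)\big)+(2+\nu)C_{\mathcal A}\|\mathcal A(\pi^\star)-\mathcal A(\tau)\|_2\Big\}.$$

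The new statement is the first one. The second is the risk bound of [8, Theorem 3.1] up to the value of $C_{\mathcal A}$, and it is now available under (2). For comparison, at fixed $\delta$ and $\zeta$ that theorem requires
$$m\gtrsim k^2d\cdot\log(ek)\min(\log(ek),d)\cdot\big(1+\log(kd)+\log(R/\varepsilon)\big).$$
Since $\log(R/s)=\log(R/\varepsilon)+\log\varepsilon_k$, condition (2) gains at least a factor of order $k\min(\log(ek),d)$.

### 3.2 Role of the logarithmic factors

The parameter count in [8, Section 3.4] suggests the size $kd\log(R/\varepsilon)$. One may therefore suspect that the factor $\log k$ in (2) comes from the proof. The next result shows that it is necessary.

**Theorem 3.2.** *Let $k\ge k_0$, $\varepsilon=s\varepsilon_k$ and $R/s\ge256\,k^{2/d}\log(ek)$. Assume that*
$$m\le c\,kd\,\log(R/s)\cdot\begin{cases}\log k&\text{for plain features,}\\ \min(d,\log k)&\text{for weighted features.}\end{cases}$$
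*Then the probability that (1) holds on $\mathfrak S(\mathcal H_{k,2\varepsilon,R})$ with $\delta=1/2$ is at most $e^{-d\sqrt k/32}$.*

The assumption on $R/s$ leaves room in the ball for many more than $k$ separated points. In this range, for fixed $\delta\le1/2$ and fixed $\zeta\le1/2$, the smallest sketch size giving the RIP has order
$$kd\,\log k\,\log(R/s).$$
This holds for plain features in every dimension, and for weighted features when $d\gtrsim\log k$.

## 4 Compressive Gaussian mixture modeling

**Model set.** Fix an invertible covariance $\Sigma$. Let $\mathfrak G_{k,2\varepsilon,R}$ be the set of mixtures $\sum_{l\le k}\alpha_l\mathcal N(c_l,\Sigma)$ with $(\Sigma^{-1/2}c_l)_l\in\mathcal H_{k,2\varepsilon,R}$.

**Sketching function.** We use the features of [8, Section 4], namely $\Phi(x)=m^{-1/2}[e^{\mathrm i\langle\tilde\omega_j,x\rangle}]_{j\le m}$ with independent $\tilde\omega_j\sim\mathcal N(0,s^{-2}\Sigma^{-1})$. Put $\bar s=\sqrt{2+s^2}$.

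**Theorem 4.1.** *Let $k\ge1$, $s\ge1$, $\varepsilon=\bar s\varepsilon_k$, $R\ge\varepsilon$ and $\delta,\zeta\in(0,1)$. Define*
$$x=\log\frac{128kd}{\delta\zeta},\qquad A=\min\Big\{(1+2/s^2)^{d/2},\ \exp\Big(\frac{2d}{s^4}+\frac{2\sqrt{dx}}{s^2}\Big)\Big\}.$$

1. *The RIP (1) holds on $\mathfrak G_{k,2\varepsilon,R}$ with probability at least $1-\zeta$ if*
$$m\ \ge\ CA\,\delta^{-2}\,k\,\Big[d\,\log\frac{ek}{\delta}\,\log\frac R{\bar s\delta}+\log\frac1\zeta\Big].$$
2. *Suppose that $s^2\ge d$, $k\ge k_0$ and $R/\bar s\ge256\,k^{2/d}\log(ek)$. If $m\le c\,kd\log(R/\bar s)\min(s^2,\log k)$, then (1) holds with $\delta=1/2$ with probability at most $e^{-d\sqrt k/32}$.*

The only hypothesis on the frequencies in the excess risk bound of [8, Theorem 4.1, part 2] is (1). That bound therefore holds at the sketch size above.

**Tradeoffs.** The table compares sufficient sizes at fixed $\delta$ and $\zeta$, omitting logarithmic factors in the last two columns.

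| $s^2$ | Separation $\varepsilon$ | Size in [8] | Size in Theorem 4.1 |
|---|---|---|---|
| $d$ | $\sqrt{d\log(ek)}$ | $k^2d$ | $kd$ |
| $\sqrt{dx}$ | $(dx)^{1/4}\sqrt{\log(ek)}$ | $k^2d^{3/2}e^{\Theta(\sqrt{d/x})}$ | $kd$ |
| $2$ | $\sqrt{\log(ek)}$ | $k^2d^2\,2^{d/2}$ | $kd\,2^{d/2}$ |

These gains concern the size of the sketch. The constant multiplying the statistical error in [8] still contains the factor $(1+2/s^2)^{d/4}$.

## 5 A sampling theorem for general mixtures

### 5.1 Setting and statement

Let $\omega_1,\dots,\omega_m$ be independent with law $P$ on a measurable space $\Omega$, and let $P_m$ be their empirical measure. We are given two jointly measurable families of real functions on $\Omega$:

- a *dictionary* $(a_z)$, whose index set carries a reference probability $q_0$;
- positive *scale functions* $(U_v)$, whose index set carries a reference probability $\varpi_0$.

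For a probability $q$ on the dictionary, put
$$F_q=\int a_z\,dq(z),\qquad V_q=\Big(\int a_z^2\,dq(z)\Big)^{1/2}.$$

**Theorem 5.1.** *Let $K\ge64$, $H\ge1$, $\beta\ge1$ and $\delta\in(0,1)$. Put $L=\log(K/\delta)$ and $\eta=e^{-3L}$. Let $\mathcal Q$ be a finite nonempty set of probabilities on the dictionary. Assume that for all $z$, all $v$ and all $q\in\mathcal Q$:*

- **(A1)** $a_z^2\le\beta L$ *and* $1\le U_v^2\le\beta L$;
- **(A2)** $\mathrm{KL}(q\|q_0)\le H$;
- **(A3)** $P\big[(1+KF_q^2)\,e^{U_v^2/\beta}\big]\le\beta$;
- **(A4)** $\varpi_0\{v':P'(V_q>U_{v'})\le\eta\}\ge e^{-\beta HL}$ *for every probability $P'$ on $\Omega$.*

*Then for all $m\ge1$ and $t\ge0$, with probability at least $1-e^{-t}$,*
$$K\max_{q\in\mathcal Q}\big|(P_m-P)F_q^2\big|\le C_\beta\Big(\delta+\frac{K(HL+t)}{\delta m}\Big),$$
*where $C_\beta$ depends only on $\beta$.*

The squared dictionary elements may be as large as $L$, yet only one factor $L$ appears in the bound. This is the purpose of (A3) and (A4): the local size $V_q$ is dominated by a scale function that is cheap to describe, and $F_q$ has little energy where this function is large.

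**Remark.** Take $N\ge3$ functions bounded by $1$, with $q_0$ uniform, $U\equiv1$, $\beta=4$ and $PF_q^2\le1/K$. The theorem gives distortion $O(\delta)$ from $\delta^{-2}K\log N\log(K/\delta)$ samples. At fixed $\delta$, for flat orthogonal matrices, this is due to [5], with $\log(2eN/K)$ in place of $\log N$. That paper proves the prefactor $\delta^{-5}$ and announces $\delta^{-2}\log(2/\delta)$.

### 5.2 Corrections and words

Fix a scale function $U$. Let $J=\lceil\log_4K\rceil$, so that $J\le L$. Write $[y]$ for the projection of $y\in\mathbb R$ onto $[-\frac14,\frac14]$. For a *level* $\ell\in\{1,\dots,J\}$ define
$$b_{\ell,z}=\big[2^{-\ell}a_z/U\big],\qquad G_{\ell,q}=2^\ell\int b_{\ell,z}\,dq(z).$$
Since $|y-[y]|\le y^2$, we have
$$|G_{\ell,q}-F_q/U|\le2^{-\ell}\qquad\text{on }\{V_q\le U\}.\tag{3}$$

The *correction* of a probability $\hat q$ at level $\ell$, with sign $\varsigma=\pm1$ and point $\omega$, is the probability
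$$d\hat q^+(z)=\Big(1+\varsigma\Big(b_{\ell,z}(\omega)-\int b_{\ell,z'}(\omega)\,d\hat q(z')\Big)\Big)\,d\hat q(z).$$
This is a centered form of the multiplicative rule of Cesa-Bianchi, Mansour and Stoltz [6]. Its progress depends on a variance under the target $q$, and not on a uniform bound.

**Lemma 5.2.** *If $V_q(\omega)\le U(\omega)$ and $\varsigma\,(G_{\ell,q}-G_{\ell,\hat q})(\omega)>4\cdot2^{-\ell}$, then $\mathrm{KL}(q\|\hat q^+)\le\mathrm{KL}(q\|\hat q)-4^{-\ell}$.*

*Proof.* Write $d\hat q^+=(1+y_z)\,d\hat q$ and $\Delta=\int y_z\,dq$. Then $|y_z|\le\frac12$ and $4\cdot4^{-\ell}<\Delta\le\frac12$. The variance of $y_z$ under $q$ is at most $\int b_{\ell,z}(\omega)^2dq\le4^{-\ell}$. As $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, the divergence decreases by
$$\int\log(1+y_z)\,dq\ \ge\ \Delta-\Delta^2-4^{-\ell}\ \ge\ \Delta/2-4^{-\ell}\ \ge\ 4^{-\ell}.\qquad\square$$

A *letter* is a tuple $(\ell,\varsigma,j,x)\in\{1,\dots,J\}\times\{\pm1\}\times\{0,\dots,m\}\times\Omega$. Its point is $x$ if $j=0$, and $\omega_j$ otherwise, so each letter specifies a correction. A *word* of length $n$ is $\xi=(v,\xi_1,\dots,\xi_n)$, where the $\xi_i$ are letters. Given the sample, a word determines the following objects.

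- The scale is $U=U_v$, and $\mathcal Q_v=\{q\in\mathcal Q:P(V_q>U)\le2\eta\}$.
- The probability $q_\ell$ is obtained from $q_0$ by applying, in order, the letters of level at most $\ell$. We put $G_\ell=G_{\ell,q_\ell}$.
- For $\ell<J$, the set $S_\ell$ consists of the points where $\ell$ is the first level with $|G_\ell|>6\cdot2^{-\ell}$. The set $S_J$ is the rest of $\Omega$.

Finally we put $\phi_{q,\ell}=\mathbf 1_{S_\ell}\min(4^\ell F_q^2,\,484U^2)$ and
$$Z_\ell=m\max_{q\in\mathcal Q_v}|(P_m-P)\phi_{q,\ell}|,\qquad w_\ell=P\big[\mathbf 1_{S_\ell}e^{U^2/\beta}\big]+\eta L^2,$$
with $Z_\ell=0$ if $\mathcal Q_v$ is empty.

**Lemma 5.3.** *Let $\lambda=\delta/(484\beta)$. For each fixed word $\xi$ of length $n$ and each level $\ell$, the variable*
$$X_\ell(\xi)=\beta^{-2n}\exp\big(\lambda Z_\ell-2m\delta^2w_\ell-H2^\ell(2^\ell+L)\big)$$
*has expectation at most $1$ over the sample.*

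The proof is in Appendix A.

### 5.3 Proof of Theorem 5.1

**Step 1: one event for all words.** Draw an infinite word independently of the sample, with $v\sim\varpi_0$ and i.i.d. letters. The four entries of a letter are independent: $\ell$ and $\varsigma$ are uniform, $x\sim P$, and $j$ equals $0$ with probability $\frac12$ and is otherwise uniform on $\{1,\dots,m\}$. Given the sample, the point of a letter has law $\bar P=(P+P_m)/2$.

With $\xi_{\le n}$ the prefix of length $n$, put
$$Y=\sum_{n\ge0}\sum_{\ell=1}^J\frac{X_\ell(\xi_{\le n})}{2^{n+1}J}.$$
For a finite word $\xi$ of length $n$, let $\Psi(\xi)$ be the integral of $Y$ over all continuations of $\xi$. Then $\Psi(\xi)$ is the average of $\Psi$ over the one-letter extensions of $\xi$, and
$$X_\ell(\xi)\le2^{n+1}J\,\Psi(\xi).\tag{4}$$
By Lemma 5.3 and Markov's inequality, with probability at least $1-e^{-t}$ the sample satisfies $\int\Psi(v)\,d\varpi_0(v)\le e^t$. Fix such a sample, and fix any $q\in\mathcal Q$.

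**Step 2: a word adapted to $q$.** We use repeatedly the following fact: a set of probability at least $\alpha$ contains a point where a given nonnegative function is at most $1/\alpha$ times its mean.

By (A4) with $P'=\bar P$, we can choose $v$ with $\bar P(V_q>U_v)\le\eta$ and $\Psi(v)\le e^{t+\beta HL}$. In particular $q\in\mathcal Q_v$.

Next, treat the levels $\ell=1,\dots,J$ in turn. At level $\ell$, consider for the current word the set
$$E_\ell=\{V_q\le U\}\cap\{|G_{\ell,q}-G_\ell|>4\cdot2^{-\ell}\}.$$
While $\bar P(E_\ell)>\eta$, append a letter of level $\ell$ whose point lies in $E_\ell$ and whose sign is that of $G_{\ell,q}-G_\ell$ at this point. Such letters have probability at least $\eta/(2J)$, so we can choose one that multiplies $\Psi$ by at most $2J/\eta$.

During level $\ell$, the measure $q_\ell$ results from all the letters chosen so far. By Lemma 5.2 and (A2) the construction therefore stops, and the numbers $N_\ell$ of letters of level $\ell$ satisfy $\sum_\ell4^{-\ell}N_\ell\le H$. This is the shared budget of [5]. With $n_\ell=N_1+\dots+N_\ell$, it gives
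$$\sum_\ell4^{-\ell}n_\ell\le\tfrac43H.\tag{5}$$

The quantities $S_\ell$, $Z_\ell$ and $w_\ell$ are the same for the final word and for its prefix of length $n_\ell$. Applying (4) to that prefix yields
$$\lambda Z_\ell\le2m\delta^2w_\ell+H2^\ell(2^\ell+L)+t+\beta HL+\log(2J)+n_\ell\log(4\beta^2J/\eta).$$
Multiply by $4^{-\ell}$ and sum. By (5), $J\le L$ and $\log(1/\eta)=3L$,
$$\lambda\sum_\ell4^{-\ell}Z_\ell\le2m\delta^2\sum_\ell4^{-\ell}w_\ell+C_\beta(HL+t).\tag{6}$$

**Step 3: the sets $S_\ell$ locate the amplitude of $F_q$.** Let $E=\{V_q>U\}\cup\bigcup_\ell E_\ell$, for the final word. Then $\bar P(E)\le(J+1)\eta$, so both $P(E)$ and $P_m(E)$ are at most $4L\eta$.

Outside $E$ we have $|F_q|\le U$, and by (3), $|G_\ell-F_q/U|\le5\cdot2^{-\ell}$ for every $\ell$. We claim that on $S_\ell\setminus E$,
$$|F_q|\le22\cdot2^{-\ell}U\qquad\text{and}\qquad4^{-\ell}\le F_q^2+1/K.\tag{7}$$
The first inequality is clear for $\ell=1$. For $\ell\ge2$ it follows from $|G_{\ell-1}|\le6\cdot2^{-(\ell-1)}$. The second is clear for $\ell=J$. For $\ell<J$ it follows from $|F_q|\ge|F_q|/U\ge|G_\ell|-5\cdot2^{-\ell}>2^{-\ell}$.

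**Step 4: conclusion.** The second inequality in (7), together with (A3), (A1) and $L\ge4$, gives
$$\sum_\ell4^{-\ell}w_\ell\le\beta/K+4L\eta e^L+\eta L^2\le2\beta/K.$$
By the first inequality in (7), the function $F_q^2-\sum_\ell4^{-\ell}\phi_{q,\ell}$ vanishes outside $E$. It lies in $[0,\beta L]$ everywhere. Since $q\in\mathcal Q_v$, (6) yields
$$|(P_m-P)F_q^2|\le\frac1m\sum_\ell4^{-\ell}Z_\ell+4\beta L^2\eta\le\frac{484\beta}{\delta}\Big(\frac{4\beta\delta^2}K+\frac{C_\beta(HL+t)}m\Big)+\frac{\beta\delta}K.$$
This holds for every $q\in\mathcal Q$ on the event of Step 1. $\square$

## 6 Random Fourier sketching of separated mixtures

In this section the scale is $1$ and $R\ge\varepsilon_k$. For a finite signed measure $\mu$ put $\hat\mu(\omega)=\int e^{\mathrm i\langle\omega,x\rangle}d\mu(x)$ and $\|\mu\|_\gamma^2=\gamma|\hat\mu|^2$. The normalized secant set is
$$\mathcal S=\Big\{\frac{\tau-\tau'}{\|\tau-\tau'\|_\gamma}:\ \tau\ne\tau'\in\mathfrak S(\mathcal H_{k,2\varepsilon_k,R})\Big\}.$$
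The results of this section are proved in Appendix B.

### 6.1 Structure of the secant set

Call *elementary at $\theta$* the functions $\pm e^{\mathrm i\langle\omega,\theta\rangle}$ and $\mathrm i\langle u,\omega\rangle e^{\mathrm i\langle\omega,\theta\rangle}$ with $|u|=1$. They have norm $1$ in $L^2(\gamma)$. The next lemma relies on the dipole decomposition of [8]. Its second item is what provides (A3).

**Lemma 6.1.** *Let $\mu\in\mathcal S$.*

1. *The function $\hat\mu$ is an integral of elementary functions at points $|\theta|\le R$, involving finitely many directions $u$, against a positive measure of mass at most $4\sqrt k$. In particular $|\hat\mu(\omega)|^2\le16k\max(1,|\omega|^2)$.*
2. *If $M\succeq0$ and $\operatorname{tr}M\le\frac12$, then $\gamma[e^{\omega^\top M\omega/2}]\le\sqrt2$ and $\gamma[|\hat\mu|^2e^{\omega^\top M\omega/2}]\le24$.*
3. *If $g$ is $1$-Lipschitz and bounded by $1$ on the ball of radius $R$, then $|\int g\,d\mu|\le4\sqrt k$.*

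### 6.2 Sufficient sketch sizes

Put $\Xi(\delta)=d\log(ek/\delta)\log(R/\delta)$. Theorem 5.1 gives the following estimate for Gaussian frequencies.

**Proposition 6.2.** *Let $\Omega_0\subseteq\mathbb R^d$ be a Borel set and $g_\mu=\mathbf 1_{\Omega_0}|\hat\mu|^2$. For independent $\omega'_j\sim\gamma$, let*
$$W_n=\sup_{\mu\in\mathcal S}\Big|\sum_{j\le n}\big(g_\mu(\omega'_j)-\gamma g_\mu\big)\Big|.$$
*There is a universal $C_0\ge1$ such that for all $n\ge0$, $t\ge0$ and $\delta\in(0,1)$,*
$$\mathbb P\Big(W_n>C_0\big[\delta n+k(\Xi(\delta)+t)/\delta\big]\Big)\le2e^{-t}.$$

Now let $\rho>0$ be such that $d\Lambda=\rho^{-1}d\gamma$ is a probability. For independent $\omega_j\sim\Lambda$, define
$$\delta_m=\sup_{\mu\in\mathcal S}\Big|\frac1m\sum_{j=1}^m\rho(\omega_j)|\hat\mu(\omega_j)|^2-1\Big|.$$

**Theorem 6.3.** *Let $\delta,\zeta\in(0,1)$, and let $A\ge1$ satisfy*
$$\int_{\{\rho>A\}}\max(1,|\omega|^2)\,d\gamma\le\frac{\delta\zeta}{128k}.\tag{8}$$
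*If $m\ge CA\delta^{-2}k\,[\Xi(\delta)+\log(1/\zeta)]$, then $\mathbb P(\delta_m\le\delta)\ge1-\zeta$.*

### 6.3 Necessary sketch sizes

**Theorem 6.4.** *Let $k\ge k_0$, $R\ge256\,k^{2/d}\log(ek)$ and $D\ge d$. Assume that $\rho\le6$ everywhere and that $\rho\ge e^{-4}$ on $\{|\omega|^2\le4D\}$. If $m\le c\,kd\log R\cdot\min(D,\log k)$, then $\mathbb P(\delta_m\le\frac12)\le e^{-d\sqrt k/32}$.*

The proof places $k$ separated Diracs in phase at about $d\log R$ frequencies of our choice. We choose frequencies with a large first coordinate, so that the sketch overreacts to a small translation of the mixture.

## 7 Conclusion and perspectives

The guarantees of [8] hold with sketches whose size is nearly linear in the number of parameters of the mixture. For plain Fourier features and fixed distortion, we have determined the size needed for the RIP up to a constant factor, in the range of Theorem 3.2.

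**Smaller sketches for learning alone?** The risk bound uses only the left inequality in (1), whereas our lower bound also uses the right one. We do not know whether the left inequality holds without the factor $\log k$.

**Remaining gaps?** We have not shown that the dependence on $\delta$ in (2) is optimal. For weighted features with $d\ll\log k$, our bounds differ by a factor $(\log k)/d$. For Gaussian mixtures, our lower bound does not cover $s^2<d$.

**Efficient decoders?** Like those of [8], the guarantees apply to near-minimizers of a nonconvex proxy. They do not provide an algorithm to compute one.

# Appendix

## A Proof of Lemma 5.3

We may assume that $\mathcal Q_v\ne\emptyset$. Write $S=S_\ell$ and $\phi_q=\phi_{q,\ell}$, and put $y=\mathbf 1_SU^2/\beta$. Then $0\le\lambda\phi_q\le\delta y$.

Let $I$ be the set of nonzero indices $j$ that appear in the word, so $|I|\le n$. As in sample compression arguments [13], we condition on $(\omega_j)_{j\in I}$ and write $\mathbb E'$ for the conditional expectation. This fixes $S$, $w_\ell$ and all $\phi_q$. The other sample points remain independent with law $P$. Define
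$$Z'=\max_{q\in\mathcal Q_v}\Big|\sum_{j\notin I}\big(\phi_q(\omega_j)-P\phi_q\big)\Big|.$$

**Step 1: the mean of $Z'$.** At each point, $\phi_q$ is a function of $F_q$ that vanishes at $0$ and has Lipschitz constant at most $44\cdot2^\ell U\mathbf 1_S$. Symmetrization and the contraction principle [12, Lemma 6.3 and Theorem 4.12] each cost a factor $2$. With independent random signs $\sigma_j$, we get
$$\mathbb E'Z'\le176\cdot2^\ell\;\mathbb E'\max_{q\in\mathcal Q_v}\Big|\int Y_z\,dq(z)\Big|,\qquad Y_z=\sum_{j\notin I}\sigma_j(\mathbf 1_SUa_z)(\omega_j).$$

Let $u=\delta/(\beta(2^\ell+L))$ and $\psi_z=\log\mathbb E'e^{uY_z}=\log\mathbb E'e^{-uY_z}$. The change of measure inequality $\int f\,dq\le\mathrm{KL}(q\|q_0)+\log\int e^f dq_0$ gives
$$u\Big|\int Y_z\,dq\Big|\le H+\int\psi_z\,dq+\log\int(e^{uY_z}+e^{-uY_z})e^{-\psi_z}\,dq_0.$$
The last term does not depend on $q$, and its mean is at most $\log2\le H$ by Jensen's inequality.

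By (A1), $|uUa_z|\le1$. As $\cosh x\le1+x^2$ on $[-1,1]$, we have $\psi_z\le mu^2P[\mathbf 1_SU^2a_z^2]$. For $q\in\mathcal Q_v$, using $U^4\le2\beta^2e^{U^2/\beta}$,
$$\int\psi_z\,dq\le mu^2P[\mathbf 1_SU^2V_q^2]\le mu^2\big(P[\mathbf 1_SU^4]+2\eta\beta^2L^2\big)\le2\beta^2mu^2w_\ell.$$
Therefore
$$\lambda\,\mathbb E'Z'\le176\cdot2^\ell\lambda\,\big(2H/u+2\beta^2muw_\ell\big)\le H2^\ell(2^\ell+L)+m\delta^2w_\ell.\tag{9}$$

**Step 2: the fluctuations of $Z'$.** We follow the martingale argument of Yurinskii [17]. Reveal the points $\omega_j$, $j\notin I$, in order. Let $\mathbb E_{j^-}$ and $\mathbb E_j$ be the conditional expectations just before and just after $\omega_j$ is revealed.

Let $Z'_j$ be $Z'$ with $\phi_q(\omega_j)$ replaced by $0$. It does not depend on $\omega_j$. Hence the increment $\mathbb E_jZ'-\mathbb E_{j^-}Z'$ equals $D_j-\mathbb E_{j^-}D_j$, where $D_j=\mathbb E_j(Z'-Z'_j)$ satisfies $|\lambda D_j|\le\delta y(\omega_j)$. It follows that
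$$\log\mathbb E_{j^-}e^{\lambda(D_j-\mathbb E_{j^-}D_j)}\le\mathbb E_{j^-}\big[e^{\lambda D_j}-1-\lambda D_j\big]\le P\big[e^{\delta y}-1-\delta y\big]\le\delta^2w_\ell.$$
Iterating over $j$ and using (9), we obtain
$$\mathbb E'\exp\big(\lambda Z'-2m\delta^2w_\ell-H2^\ell(2^\ell+L)\big)\le1.$$

**Step 3: the points used by the word.** We have $\lambda Z_\ell\le\lambda Z'+\sum_{j\in I}(U^2(\omega_j)+PU^2)/\beta$. The function $U$ does not depend on the sample. By Jensen's inequality and (A3), $e^{PU^2/\beta}\le Pe^{U^2/\beta}\le\beta$. Integrating over $(\omega_j)_{j\in I}$ gives $\mathbb EX_\ell(\xi)\le\beta^{-2n}\beta^{2|I|}\le1$. $\square$

## B Proofs for Section 6

### B.1 Proof of Lemma 6.1

Differentiating $\gamma[e^{\mathrm i\langle\omega,x\rangle}]=e^{-|x|^2/2}$ once and twice shows that two elementary functions at distance $t$ have an inner product in $L^2(\gamma)$ of modulus at most $(1+t^2)e^{-t^2/2}$. For $t\ge\varepsilon_k$, this is at most
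$$(1+16\log(ek))(ek)^{-8}\le\frac1{150k}.\tag{10}$$

Write $\mu$ as a positive multiple of $\tau-\tau'$. Pair a support point of $\tau$ with one of $\tau'$ when their distance is less than $\varepsilon_k$. By separation, each point has at most one partner. Thus $\mu$ is a sum of at most $2k$ dipoles $\mu_l=\alpha\delta_x-\alpha'\delta_{x'}$ with $\alpha,\alpha'\ge0$. For an unpaired point, we take $x=x'$ and one coefficient equal to zero.

Let $t=|x-x'|$. If $t>1$, then $\hat\mu_l$ is a combination of two elementary functions with total mass $m_l=\alpha+\alpha'$. If $t\le1$, the identity
$$e^{\mathrm i\langle\omega,x\rangle}-e^{\mathrm i\langle\omega,x'\rangle}=\int_0^1\mathrm i\langle\omega,x-x'\rangle\,e^{\mathrm i\langle\omega,x'+r(x-x')\rangle}\,dr$$
gives a representation on the segment $[x,x']$ with mass $m_l=|\alpha-\alpha'|+t\min(\alpha,\alpha')$. In both cases $m_l\le|\alpha-\alpha'|+2\sqrt{\alpha\alpha'}\min(t,1)$, while
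$$\|\mu_l\|_\gamma^2=(\alpha-\alpha')^2+2\alpha\alpha'(1-e^{-t^2/2})\ge(\alpha-\alpha')^2+\tfrac23\alpha\alpha'\min(t,1)^2.$$
By Cauchy–Schwarz, $m_l^2\le7\|\mu_l\|_\gamma^2$.

Locations used by different dipoles are at least $\varepsilon_k$ apart. For two support points this follows from the pairing rule. Any other location is within distance $1$ of both a point of $\tau$ and a point of $\tau'$ in its own dipole. It is therefore at distance at least $2\varepsilon_k-2\ge\varepsilon_k$ from all locations of the other dipoles.

By (10), the cross terms in $\|\mu\|_\gamma^2$ total at most $(\sum m_l)^2/(150k)\le\frac1{75}\sum m_l^2$. Hence $1\ge(\frac17-\frac1{75})\sum m_l^2$, which gives
$$\sum_lm_l^2\le8,\qquad\sum_lm_l\le4\sqrt k.$$
This proves item 1. It also proves item 3, because $|\int g\,d\mu_l|\le m_l$.

For item 2, let $B=(I-M)^{-1/2}$. Then $I\preceq B\preceq\sqrt2I$ and $\det B\le(1-\operatorname{tr}M)^{-1/2}\le\sqrt2$. For $f\ge0$, a change of variables gives
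$$\gamma\big[f(\omega)e^{\omega^\top M\omega/2}\big]=\det B\cdot\gamma[f(B\omega)].$$
Taking $f=1$ gives the first bound. Composition with $B$ turns an elementary function at $\theta$ into a multiple, at most $\sqrt2$, of an elementary function at $B\theta$. Distances between locations do not decrease, so (10) still applies. The second integral is thus at most $\sqrt2\cdot2\cdot(1+\frac1{75})\sum m_l^2\le24$. $\square$

### B.2 Proof of Proposition 6.2

The case $n=0$ is trivial. The set $\mathcal S$ is parametrized by a subset of a Euclidean space, and $g_\mu(\omega)$ and $\gamma g_\mu$ are continuous in the parameters. By separability and monotone convergence, it suffices to treat finite subsets of $\mathcal S$.

We apply Theorem 5.1 with $P=\gamma$ and
$$K=256k,\qquad\beta=256,\qquad H=6d\log(R/\delta).$$
With $L$ and $\eta$ as in that theorem, put $T=\sqrt{12L}$ and $r=\sqrt d+T$. Let $f$ denote the real or imaginary part of $\mathbf 1_{\Omega_0}\hat\mu/\sqrt K$.

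**Step 1: the dictionary.** Take a $\frac12$-net of the unit sphere with at most $5^d$ points. Twice its convex hull contains the unit ball. Let $\mathcal B$ consist of the constant function $1$ and the linear forms $\langle u,\cdot\rangle$ with $u$ in the net, so that $|\mathcal B|\le6^d$.

The indices are $z=(b,\varphi,\theta)\in\mathcal B\times\{\pm1,\pm\mathrm i\}\times\mathbb R^d$. By Lemma 6.1, and since $2\cdot4\sqrt k/\sqrt K=\frac12$, there is a probability $q'$ supported on $|\theta|\le R$ with
$$f(\omega)=\tfrac12\mathbf 1_{\Omega_0}(\omega)\int b(\omega)\operatorname{Re}\big(\varphi e^{\mathrm i\langle\omega,\theta\rangle}\big)\,dq'(z).$$
Any missing mass is placed on two opposite elements.

We now smooth the location, as is customary in PAC-Bayesian arguments [1]. Let $q$ be obtained from $q'$ by adding an independent $\mathcal N(0,r^{-2}I)$ vector to $\theta$. These measures $q$ form the set $\mathcal Q$. Put $O_b=\{|\omega|\le r,\ |b(\omega)|\le T\}$ and
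$$a_z(\omega)=\tfrac12\,e^{|\omega|^2/2r^2}\,\mathbf 1_{\Omega_0\cap O_b}(\omega)\,b(\omega)\operatorname{Re}\big(\varphi e^{\mathrm i\langle\omega,\theta\rangle}\big).$$
Then $|a_z|\le\min(|b|,T)$. The smoothing cancels the exponential factor exactly, so
$$(f-F_q)^2\le\int D_b\,dq',\qquad D_b:=b^2\mathbf 1_{O_b^c}.$$

**Step 2: the truncation error.** Gaussian concentration gives $\gamma(O_b^c)\le3e^{-T^2/2}$. Also $\gamma e^{b^2/4}\le\sqrt2$. By Cauchy–Schwarz, $\gamma e^{D_b/8}\le1+3\eta$. Hence
$$\gamma(f-F_q)^2\le24\eta\le\delta^2/K.\tag{11}$$
By Chernoff's bound and a union bound over $\mathcal B$, with probability at least $1-e^{-t}$ we also have, for all $f$,
$$P_n(f-F_q)^2\le\max_bP_nD_b\le\delta^2/K+8(H+t)/n.\tag{12}$$

**Step 3: the entropy.** Under $q_0$, let $b$, $\varphi$ and $\theta$ be independent, with $b$ and $\varphi$ uniform and $\theta\sim\mathcal N(0,(R^2/d+r^{-2})I)$. Convexity of the divergence and its formula for Gaussians give
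$$\mathrm{KL}(q\|q_0)\le\log(4\cdot6^d)+\tfrac d2\log(1+R^2r^2/d).$$
Since $R^2\ge16\log(ek)$, we have $L\le R^2/\delta$. Together with $r^2/d\le2+24L$, this gives $1+R^2r^2/d\le27R^4/\delta$. As $R\ge4$, (A2) follows.

**Step 4: the scale functions.** Let $N=\lceil7L\rceil$, $v=(v_1,\dots,v_N)\in(\mathbb R^d)^N$ and $\varpi_0=\mathcal N(0,I/d)^{\otimes N}$. Put $\tilde M_v=\frac1N\sum_iv_iv_i^\top$. Let $M_v=\tilde M_v$ if $\operatorname{tr}\tilde M_v\le8$, and $M_v=0$ otherwise. Define
$$U_v^2(\omega)=\min\big(T^2,\ 1+8\,\omega^\top M_v\omega\big).$$
Then (A1) holds.

For (A3), use $KF_q^2\le2|\hat\mu|^2+2K(f-F_q)^2$. Lemma 6.1 with $M=M_v/16$, and (11), bound the left side of (A3) by
$$e^{1/256}(\sqrt2+48)+48K\eta e^L\le51\le\beta.$$

For (A4), let $\Gamma=\int uu^\top dq'$, where $u$ is the vector defining $b$, and $u=0$ when $b=1$. Then $\operatorname{tr}\Gamma\le1$ and $V_q^2\le\min(T^2,1+\omega^\top\Gamma\omega)$. Let $\varpi=\mathcal N(0,\Gamma+I/d)^{\otimes N}$, so that $\mathrm{KL}(\varpi\|\varpi_0)\le Nd/2$. Under $\varpi$ we have two estimates.

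- The mean of $\operatorname{tr}\tilde M_v$ is at most $2$, so $M_v=\tilde M_v$ with probability at least $\frac34$.
- For each fixed $\omega$, the event $\omega^\top\Gamma\omega>8\,\omega^\top\tilde M_v\omega$ has probability at most $\mathbb P(\chi_N^2<N/8)\le(e^{7/8}/8)^{N/2}\le e^{-N/2}\le\eta/4$.

Fix a probability $P'$. By Fubini's theorem and Markov's inequality, the set $\mathcal G=\{v:P'(V_q>U_v)\le\eta\}$ has $\varpi(\mathcal G)\ge\frac12$. The data processing inequality gives
$$\varpi(\mathcal G)\log\frac1{\varpi_0(\mathcal G)}\le\mathrm{KL}(\varpi\|\varpi_0)+\log2.$$
Hence $\varpi_0(\mathcal G)\ge e^{-9dL}$, which implies (A4).

**Step 5: conclusion.** Let $x=K(HL+t)/n$. With probability at least $1-2e^{-t}$, both (12) and the conclusion of Theorem 5.1 hold. The latter reads $K|(P_n-\gamma)F_q^2|\le C(\delta+x/\delta)$.

By (11) and $K\gamma f^2\le1$, we have $K\gamma F_q^2\le4$, and hence $KP_nF_q^2\le4+C(\delta+x/\delta)$. Integrate the pointwise bound
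$$|f^2-F_q^2|\le\delta F_q^2+\tfrac2\delta(f-F_q)^2$$
against $\gamma$ and $P_n$, and use (11) and (12). This gives $K|(P_n-\gamma)f^2|\le C(\delta+x/\delta)$ for all $f$. Add the real and imaginary parts, multiply by $n$, and note that $HL\le C\,\Xi(\delta)$. $\square$

### B.3 Proof of Theorem 6.3

Let $\Omega_0=\{\rho\le A\}$ and $\bar n=m/A$. By Lemma 6.1 and (8), $\gamma[\mathbf 1_{\Omega_0^c}|\hat\mu|^2]\le\delta\zeta/8$ for every $\mu\in\mathcal S$. For the same reason,
$$\sup_{\mu\in\mathcal S}\frac1m\sum_j\big(\rho\,\mathbf 1_{\Omega_0^c}|\hat\mu|^2\big)(\omega_j)$$
has mean at most $\delta\zeta/8$. It is therefore at most $\delta/4$ with probability at least $1-\zeta/2$. It remains to show that
$$W:=\sup_{\mu\in\mathcal S}\Big|\sum_j\frac{\rho(\omega_j)}Ag_\mu(\omega_j)-\bar n\,\gamma g_\mu\Big|$$
exceeds $\delta\bar n/2$ with probability at most $\zeta/2$.

We use rejection sampling. Retain each $\omega_j$ independently with probability $(\mathbf 1_{\Omega_0}\rho)(\omega_j)/A$. The sum in $W$ is the conditional mean, given the frequencies, of the sum of $g_\mu$ over the retained points.

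Each trial retains a point of a Borel set $S$ with probability $\gamma(S\cap\Omega_0)/A$. Since every $g_\mu$ vanishes outside $\Omega_0$, the sums over retained points have jointly the law of $\sum_{j\le N}g_\mu(\omega'_j)$, where $N$ is an independent binomial variable with parameters $(m,1/A)$. As $\gamma g_\mu\le1$, Jensen's inequality gives, for $u>0$,
$$\mathbb Ee^{uW}\le\mathbb E\exp\big(uW_N+u|N-\bar n|\big).$$

Take $\delta_0=\delta/(12C_0)$ and $u=\delta_0/(2C_0k)$. Integrating the tail bound of Proposition 6.2 gives
$$\mathbb Ee^{uW_n}\le3\exp\big(uC_0\delta_0n+\Xi(\delta_0)/2\big).$$
The binomial moment generating function gives $\mathbb Ee^{2u|N-\bar n|}\le2e^{4u^2\bar n}$. Since $C_0\delta_0\le1$ and $C_0\delta_0+4u\le\delta/4$, we get $\mathbb Ee^{uW}\le6\exp(\Xi(\delta_0)/2+u\delta\bar n/4)$. Therefore
$$\mathbb P(W>\delta\bar n/2)\le6\exp\Big(\frac{\Xi(\delta_0)}2-\frac{\delta^2m}{96\,C_0^2Ak}\Big).$$
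As $1\le\Xi(\delta_0)\le C\,\Xi(\delta)$, the assumption on $m$ makes this at most $\zeta/2$. $\square$

### B.4 Proof of Theorem 6.4

Let $n=\lfloor\frac d2\log_4R\rfloor$. Since $R\ge256$, we have $n\ge2d$ and $n\ge\frac d6\log R$. Let $\mathcal X$ be a maximal $2\varepsilon_k$-separated subset of the ball of radius $R/2$. A volume comparison and the assumption $R\ge16k^{2/d}\varepsilon_k^2$ give
$$|\mathcal X|\ge\Big(\frac R{4\varepsilon_k}\Big)^d\ge kR^{d/2}\ge k4^n.$$
Write $\omega^{(1)}$ for the first coordinate of $\omega$, and put $y_j=\rho(\omega_j)(\omega_j^{(1)})^2$.

**Step 1: deterministic consequences of the RIP.** Assume that $\delta_m\le\frac12$. Let $\tau$ be a probability on at most $k$ points of $\mathcal X$. Compare it with its translate by $t$ along the first axis, divide by $t^2$ and let $t\to0$. This gives
$$\tfrac12\gamma\big[(\omega^{(1)})^2|\hat\tau|^2\big]\le\frac1m\sum_jy_j|\hat\tau(\omega_j)|^2\le\tfrac32\gamma\big[(\omega^{(1)})^2|\hat\tau|^2\big].\tag{13}$$
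For a single Dirac, (13) gives $\sum_jy_j\ge m/2$.

Now let $I\subseteq\{1,\dots,m\}$ with $|I|\le n$. Classify the points $x\in\mathcal X$ by recording, for each $j\in I$, the quarter of the unit circle that contains $e^{\mathrm i\langle\omega_j,x\rangle}$. There are at most $4^n$ classes, so one of them contains $k$ points. Let $\tau$ be uniform on these $k$ points. Then $|\hat\tau(\omega_j)|^2\ge\frac12$ for $j\in I$, whereas $\gamma[(\omega^{(1)})^2|\hat\tau|^2]\le\frac1k+\frac1{150k}$ by (10). Hence (13) gives
$$\sum_{j\in I}y_j\le\frac{4m}k\qquad\text{whenever }|I|\le n.\tag{14}$$

Taking the $\min(n,m)$ largest $y_j$ gives $\min(n,m)/2\le4m/k$. For $k>8$ this forces $m\ge kn/8$. If $m<kn/8$, the probability in the statement is therefore zero. We assume from now on that $m\ge kn/8$.

**Step 2: many $y_j$ are large.** Let $t=\sqrt{\min(D,\log k)/8}$, and consider the set
$$O=\Big\{t\le|\omega^{(1)}|\le t+1,\quad|\omega|^2-(\omega^{(1)})^2\le2d\Big\}.$$
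On $O$ we have $|\omega|^2\le4D$, so $\rho(\omega)(\omega^{(1)})^2\ge e^{-4}t^2$. By independence of the coordinates and Markov's inequality,
$$\gamma(O)\ge0.39\,e^{-(t+1)^2/2}\ge k^{-1/8}/7.$$
Thus $\Lambda(O)\ge\gamma(O)/6\ge k^{-1/2}$ for $k\ge k_0$.

The number of frequencies in $O$ is binomial, with mean at least $n\sqrt k/8\ge2n$. By Chernoff's bound it is at least $n$, except with probability at most $e^{-n\sqrt k/64}\le e^{-d\sqrt k/32}$. When it is at least $n$, (14) requires
$$m\ge\frac{e^{-4}}{32}\,kn\min(D,\log k).$$
For $c$ small enough, this contradicts the assumption on $m$. $\square$

## C Remaining proofs for Sections 3 and 4

### C.1 Proof of Theorems 3.1 and 3.2

After dividing all locations by $s$, property (1) becomes $\delta_m\le\delta$ in the notation of Section 6, with radius $R/s$. Both choices of $\rho$ are at most $6$, so (8) holds with $A=6$. Theorem 6.3 gives the first part of Theorem 3.1.

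Theorem 3.2 follows from Theorem 6.4. For plain features take $D=\max(d,\log k)$. For weighted features take $D=d$, since $\rho\ge4/25$ on $\{|\omega|^2\le4d\}$.

For the second part of Theorem 3.1 we follow the reasoning of [8]. Let $\tilde\pi$ be the mixture on $\hat h$ that attains $\mathrm R(\mathbf y,\hat h)$, and let $\tau\in\mathfrak S(\mathcal H)$. Near-optimality of $\hat h$ gives
$$\|\mathcal A(\tau)-\mathcal A(\tilde\pi)\|_2\le(2+\nu)\|\mathcal A(\tau)-\mathbf y\|_2+\nu'.$$
On the ball of radius $R$, the function $\ell(\cdot,\hat h)$ is bounded by $(2R)^p$ and has Lipschitz constant at most $p(2R)^{p-1}\le(2R)^p/s$. It vanishes on the support of $\tilde\pi$. Item 3 of Lemma 6.1 and (1) yield
$$\mathcal R(\tau,\hat h)\le4\sqrt k\,(2R)^p\|\tau-\tilde\pi\|_\kappa\le C_{\mathcal A}\big((2+\nu)\|\mathcal A(\tau)-\mathbf y\|_2+\nu'\big).\tag{15}$$

Let $X\sim\pi$, let $X^\star$ be its nearest centroid in $h^\star$, and let $\hat X$ be the centroid of $\hat h$ nearest to $X^\star$. Then
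$$\mathbb E|X-\hat X|^p\le\mathbb E|X-X^\star|^p+\mathbb E|X^\star-\hat X|^p.$$
For $p=1$ this is the triangle inequality. For $p=2$ the cross term vanishes, because optimality of $h^\star$ implies $\mathbb E[X\mid X^\star]=X^\star$. Consequently
$$\mathcal R(\pi,\hat h)-\mathcal R(\pi,h^\star)\le\mathcal R(\pi^\star,\hat h)\le\sup_{h\in\mathcal H}\big(\mathcal R(\pi^\star,h)-\mathcal R(\tau,h)\big)+\mathcal R(\tau,\hat h).$$
Insert (15), apply the triangle inequality through $\mathcal A(\pi^\star)$ and $\mathcal A(\pi)$, and take the infimum over $\tau$. $\square$

### C.2 Proof of Theorem 4.1

Put $\omega_j=\bar s\,\Sigma^{1/2}\tilde\omega_j$, and replace each mean $c_l$ by $\Sigma^{-1/2}c_l/\bar s$. The $\omega_j$ have law $\Lambda=\mathcal N(0,\bar s^2s^{-2}I)$, so
$$\rho(\omega)=\frac{d\gamma}{d\Lambda}(\omega)=A_0\,e^{-|\omega|^2/\bar s^2},\qquad A_0=(1+2/s^2)^{d/2}.$$
If $\mu$ is the difference of the rescaled mixing measures of $\tau$ and $\tau'$, the formula for the characteristic function of a Gaussian gives
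$$A_0\|\mathcal A(\tau)-\mathcal A(\tau')\|_2^2=\frac1m\sum_j\rho(\omega_j)|\hat\mu(\omega_j)|^2,\qquad A_0\|\tau-\tau'\|_\kappa^2=\|\mu\|_\gamma^2.$$
Thus (1) is again the statement $\delta_m\le\delta$, now with radius $R/\bar s$.

Condition (8) is trivial for $A=A_0$. Let $A_1$ be the second term in the definition of $A$. If $|\omega|^2\ge d-2\sqrt{dx}$, then
$$\log\rho(\omega)\le\frac d{s^2}-\frac{d-2\sqrt{dx}}{2+s^2}\le\log A_1.$$
Hence $\{\rho>A_1\}\subseteq\{|\omega|^2<d-2\sqrt{dx}\}$. This last set has $\gamma$-measure at most $e^{-x}$ by [11, Lemma 1], and $\max(1,|\omega|^2)\le d$ on it. Since $de^{-x}=\delta\zeta/(128k)$, condition (8) also holds for $A=A_1$. Theorem 6.3 gives the first part.

If $s^2\ge d$, then $\rho\le A_0\le e$, and $\rho\ge e^{-4}$ on $\{|\omega|^2\le4s^2\}$. Theorem 6.4 with $D=s^2$ gives the second part. $\square$
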